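\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\cT{\mathcal{T}}
\begin{document}
\title[Optimal Control Problems with Derivative Constraints]
{An elementary finite element analysis for one dimensional optimal control problems with an upper bound on the derivative of the state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a linear-quadratic optimal control problem on an interval, with state equation $-y''=u+f$ and constraint $y'\leq\psi$. The boundary conditions are either Dirichlet, with $\int\psi\,dx>0$, or mixed, with $\psi\geq0$ at the Neumann endpoint. For $f\in H^s$ and $\psi\in H^{1+s}$, $0<s\leq1$, we give a short proof that the optimal state belongs to $H^{2+s}$ and that its cubic Hermite finite element approximation has an $O(h^s)$ error in the $H^2$ norm on arbitrary meshes. This contains the $O(h^{\frac12-\epsilon})$ and $O(h)$ estimates of Brenner, Sung and Wollner. Both conclusions come from one inequality, obtained by replacing $\psi-y'$ by its chords. The proof needs no measure-valued multiplier, no regularity theory for obstacle problems and no interpolation of Sobolev spaces.
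\end{abstract}
\maketitle

\section{Introduction}\label{sec:Introduction}
Given $\beta>0$ and functions $y_d,f\in L_2(I)$ and $\psi\in H^1(I)$ on $I=(-1,1)$, we seek the pair $(\bar y,\bar u)\in H^2(I)\times L_2(I)$ that minimizes
\begin{equation}\label{eq:Cost}
 \frac12\big[\|y-y_d\|^2+\beta\|u\|^2\big]
\end{equation}
subject to
\begin{equation}\label{eq:Constraints}
 -y''=u+f\quad\text{and}\quad y'\leq\psi\qquad\text{on $I$}.
\end{equation}
We treat two sets of boundary conditions, each with a standing assumption on $\psi$:
\begin{subequations}\label{eq:BC}
\begin{alignat}{3}
 y(-1)&=y(1)=0,&\qquad&\textstyle\int_I\psi\,dx>0&\qquad&\text{(the Dirichlet case)},\label{eq:Dirichlet}\\
 y(-1)&=y'(1)=0,&\qquad&\psi(1)\geq0&\qquad&\text{(the mixed case)}.\label{eq:Mixed}
\end{alignat}
\end{subequations}

\begin{remark}\rm
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(I)$, and $v_T$ for the mean of $v$ over an interval $T$. Functions in $H^1(I)$ are taken to be continuous on $[-1,1]$. For $0<s<1$, the space $H^s(I)$ consists of those $v\in L_2(I)$ for which
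\[
 |v|_{H^s(I)}^2=\int_I\int_I\frac{|v(x)-v(t)|^2}{|x-t|^{1+2s}}\,dx\,dt<\infty,
\]
and $v\in H^{k+s}(I)$ means that $v\in H^k(I)$ and $v^{(k)}\in H^s(I)$.
\end{remark}

Optimality conditions for gradient constrained problems in higher dimensions are given in \cite{CF}, and finite element error estimates in \cite{DGH,OW}. Brenner, Sung and Wollner \cite{BSW1} discretized \eqref{eq:Cost}--\eqref{eq:BC} by cubic Hermite elements, with the constraint enforced at the grid points, and analyzed the method within the framework of \cite{BS}. In the Dirichlet case, with $f,\psi'\in H^{\frac12-\epsilon}(I)$ for all $\epsilon>0$, they proved that $\bar y\in H^{\frac52-\epsilon}(I)$ and that the $H^2$ error is $O(h^{\frac12-\epsilon})$. In the mixed case, with $f,\psi'\in H^1(I)$, they proved that $\bar y\in H^3(I)$ and that the error is $O(h)$. In \cite{BSW2} they extended the latter result to the Dirichlet case.

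Those proofs require Karush-Kuhn-Tucker conditions with a Borel measure as multiplier, and they require the regularity of $\bar y$ before a rate can be obtained. The fractional regularity is derived by interpolation between Sobolev spaces and between their duals. The $H^3$ regularity, and with it the structure of the measure, rests on the theory of second order obstacle problems (\cite{MS} in the mixed case and \cite{Rodrigues} in the Dirichlet case).

Our purpose is to obtain all of these regularity results and error estimates from one elementary argument. We show that in both cases of \eqref{eq:BC}, if
\begin{equation}\label{eq:Data}
 f\in H^s(I)\quad\text{and}\quad\psi\in H^{1+s}(I)\qquad\text{for some $s\in(0,1]$},
\end{equation}
then $\bar y\in H^{2+s}(I)$ (Theorem~\ref{thm:Regularity}) and the $H^2$ error is $O(h^s)$ on arbitrary meshes (Theorem~\ref{thm:Errors}). The idea is that a function that is nonnegative at the endpoints of an interval has a nonnegative chord. Applied to $\psi-y'$, this produces a test function for the variational inequality (Lemma~\ref{lem:Chord}). When $y$ is the optimal state, the resulting inequality bounds the interpolation error in terms of the data. When $y$ is the discrete optimal state, it bounds the error caused by violating the constraint between grid points. The error analysis therefore does not use the regularity theorem.

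Several ingredients have precedents. From \cite{BSW1,BSW2} we take the passage to a variational inequality for the derivative, and the use of the sign of the piecewise linear interpolant of $\psi-y'$ for the discrete state. The splitting of the error into approximation and consistency terms goes back to Falk \cite{Falk}, and testing a variational inequality with a feasible regularization of its solution goes back to Brezis and Stampacchia \cite{BrSt}. Comparison with chords is classical in the one dimensional calculus of variations. For obstacle problems, Mandallena \cite{Mandallena}, following Sychev, uses chords of the solution truncated by the obstacles to prove partial regularity. That smoothness can be read from mean oscillations is also well known (cf.\ \cite{Dorronsoro}), and we prove the little that we need.

Section~\ref{sec:Continuous} contains the chord inequality and the regularity theorem, Section~\ref{sec:Discrete} the error analysis, and Section~\ref{sec:Conclusion} some comments on the scope of the argument. The constant $C$ may depend on the data and on $s$, but never on the mesh.

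\section{The Continuous Problem}\label{sec:Continuous}
Let $V$ be the space of functions in $H^2(I)$ that satisfy the chosen boundary conditions, and let $K=\{y\in V:\,y'\leq\psi\text{ on }I\}$. After eliminating $u$, the problem is to minimize
\[
 F(y)=\frac12\big[\|y-y_d\|^2+\beta\|y''+f\|^2\big]
\]
over $K$. This closed convex set contains $x\mapsto\int_{-1}^x(\psi-c)\,dt$, where $c=\psi_I$ in the Dirichlet case and $c=\psi(1)$ in the mixed case. If $z\in V$, then both $z$ and $z'$ have a zero in $[-1,1]$, and so
\begin{equation}\label{eq:Poincare}
 \|z\|\leq2\|z'\|\leq4\|z''\|\qquad\forall\,z\in V.
\end{equation}
Since $F$ is continuous, strictly convex and coercive on $V$, it has a unique minimizer $\bar y$ in $K$. The optimal control is $\bar u=-\bar y''-f$.

\subsection{A Variational Inequality for the Slack}
We call $\psi-y'$ the \emph{slack} of $y\in V$, and we denote the slack of $\bar y$ by $\bar w$. Take $\phi\in H^2(I)$ with $\beta\phi''=\bar y-y_d$, and define
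\[
 L(v)=(\bar y''+f,v')-(\phi',v)\qquad\forall\,v\in H^1(I).
\]
We are free to add a constant to $\phi'$, and we choose it so that
\begin{equation}\label{eq:Normalization}
 L(\bar w)=0\ \text{ in the Dirichlet case},\qquad
 \phi'(1)=0\ \text{ in the mixed case}.
\end{equation}
The first choice is possible because $\int_I\bar w\,dx=\int_I\psi\,dx>0$ in the Dirichlet case.

In both cases $\phi'z$ vanishes at $\pm1$ for $z\in V$, so that $(\bar y-y_d,z)=-\beta(\phi',z')$. Expanding the squares in $F$ then gives
\begin{equation}\label{eq:Expansion}
 F(\bar y-z)=F(\bar y)-\beta L(z')+\frac12\|z\|_a^2\qquad\forall\,z\in V,
\end{equation}
where $\|z\|_a^2=\|z\|^2+\beta\|z''\|^2$.

\begin{lemma}\label{lem:VI}
Let $w\in H^1(I)$ be nonnegative, with $w(1)=\psi(1)$ in the mixed case. Then $L(w)\leq L(\bar w)$.
\end{lemma}
\begin{proof}
Let $z(x)=\int_{-1}^x(w-\bar w)\,dt$, and suppose first that $z\in V$. For $0<\theta\leq1$, the slack of $\bar y-\theta z$ is $(1-\theta)\bar w+\theta w\geq0$, and hence $F(\bar y-\theta z)\geq F(\bar y)$. Using \eqref{eq:Expansion} and letting $\theta\downarrow0$, we find $L(w-\bar w)=L(z')\leq0$.

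In the mixed case $z$ always belongs to $V$. In the Dirichlet case it does if $\int_Iw\,dx=\int_I\bar w\,dx$, and so $L(w)\leq L(\bar w)=0$ for such $w$. Every nonnegative function in $H^1(I)$ is a nonnegative multiple of one of these, so it satisfies the same inequality.
\end{proof}

\begin{remark}\rm
In the Dirichlet case, the constant fixed by \eqref{eq:Normalization} plays the role of the scalar multiplier that is obtained in \cite{BSW2} from a Slater condition.
\end{remark}

\subsection{The Chord Inequality}\label{subsec:Chord}
Let $\cT$ be a finite family of disjoint open subintervals of $I$, and let $Z$ be the complement of their union in $[-1,1]$. Thus $Z$ contains $\pm1$ and the endpoints of each $T\in\cT$. We define an orthogonal projection $N$ on $L_2(I)$ by
\[
 Nv=v-v_T\quad\text{on each $T\in\cT$},\qquad Nv=0\quad\text{on $Z$},
\]
and we set
\begin{equation}\label{eq:gr}
 g=f+\psi'+\phi\qquad\text{and}\qquad r=N(g-\bar w')=N(\bar y''+f+\phi).
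\end{equation}
The function $g$ is independent of $\cT$. It belongs to $H^s(I)$ if \eqref{eq:Data} holds, because $\phi\in H^2(I)$.

If $v\in H^1(I)$ vanishes on $Z$, then $v(\pm1)=0$ and $v'=Nv'$. Integration by parts therefore yields
\begin{equation}\label{eq:Representation}
 L(v)=(\bar y''+f+\phi,v')=(r,v')\qquad\text{if $v=0$ on $Z$}.
\end{equation}

\begin{lemma}\label{lem:Chord}
If the slack $w$ of a function $y\in V$ is nonnegative on $Z$, then
\[
 L(w-\bar w)\leq(r,Nw').
\]
\end{lemma}
\begin{proof}
Let $\tilde w\in H^1(I)$ be equal to $w$ on $Z$ and affine on each $T\in\cT$. Then $\tilde w\geq0$, and $\tilde w(1)=w(1)=\psi(1)$ in the mixed case. The slope of $\tilde w$ on $T$ is $(w')_T$, so $(w-\tilde w)'=Nw'$. Lemma~\ref{lem:VI} and \eqref{eq:Representation} now give
\[
 L(w-\bar w)\leq L(w-\tilde w)=(r,Nw').\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:Oscillation}
For every family $\cT$, we have $\|N\bar w'\|^2+\|r\|^2\leq\|Ng\|^2$.
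\end{corollary}
\begin{proof}
We have $Ng=N\bar w'+r$ by \eqref{eq:gr}, and $(r,N\bar w')\geq0$ by Lemma~\ref{lem:Chord} with $y=\bar y$.
\end{proof}

To relate $N$ to Sobolev norms we only need the elementary identity
\begin{equation}\label{eq:Variance}
 \int_T|v-v_T|^2dx=\frac1{2|T|}\int_T\int_T|v(x)-v(t)|^2dx\,dt
\end{equation}
and its consequence
\begin{equation}\label{eq:LocalPoincare}
 \int_T|v-v_T|^2dx\leq|T|^{2s}|v|_{H^s(T)}^2\qquad\forall\,v\in H^s(T),\quad0<s\leq1.
\end{equation}
The latter follows from $|x-t|\leq|T|$ if $s<1$, and from $|v(x)-v(t)|^2\leq|T|\,|v|_{H^1(T)}^2$ if $s=1$.

\subsection{Regularity of the Optimal State}
The next result is not needed in Section~\ref{sec:Discrete}.

\begin{theorem}\label{thm:Regularity}
In both cases of \eqref{eq:BC}, the assumption \eqref{eq:Data} implies $\bar y\in H^{2+s}(I)$ and $\bar u\in H^s(I)$.
\end{theorem}
\begin{proof}
It suffices to show that $v=\bar w'=\psi'-\bar y''$ belongs to $H^s(I)$. Corollary~\ref{cor:Oscillation} with $\cT=\{T\}$ gives
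\begin{equation}\label{eq:Local}
 \int_T|v-v_T|^2dx\leq\int_T|g-g_T|^2dx\qquad\text{for every open interval $T\subset I$}.
\end{equation}

Suppose $s<1$. By \eqref{eq:Variance} and \eqref{eq:Local}, for any real $a<b$ and $T=(a,b)\cap I$,
\[
 \int_T\int_T|v(x)-v(t)|^2dx\,dt\leq\int_T\int_T|g(x)-g(t)|^2dx\,dt.
\]
Multiply by $(b-a)^{-3-2s}$ and integrate over all $a<b$. Since
\[
 \int_{-\infty}^{\min(x,t)}\int_{\max(x,t)}^\infty(b-a)^{-3-2s}\,db\,da
 =\frac{|x-t|^{-1-2s}}{(1+2s)(2+2s)},
\]
Tonelli's theorem gives $|v|_{H^s(I)}\leq|g|_{H^s(I)}$.

Suppose $s=1$, and let $\rho_\tau$ be a standard mollifier supported in $[-\tau,\tau]$. Its derivative has integral zero and $\int|\rho_\tau'|^2dx=C\tau^{-3}$. For $|x|<1-\tau$ and $T=(x-\tau,x+\tau)$, the Cauchy-Schwarz inequality, \eqref{eq:Local} and \eqref{eq:LocalPoincare} imply
\[
 |(\rho_\tau*v)'(x)|^2=\Big|\int_T\rho_\tau'(x-t)\big(v(t)-v_T\big)dt\Big|^2
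 \leq\frac C\tau\int_{x-\tau}^{x+\tau}|g'|^2dt,
\]
with $C$ independent of $\tau$. Integrating in $x$, we see that the norm of $(\rho_\tau*v)'$ in $L_2(-1+\tau,1-\tau)$ is at most $C\|g'\|$. Letting $\tau\downarrow0$, we obtain $|(v,\zeta')|\leq C\|g'\|\,\|\zeta\|$ for all $\zeta\in C_c^\infty(I)$, and hence $v\in H^1(I)$.
\end{proof}

\section{The Discrete Problem}\label{sec:Discrete}
Consider any partition $\cT_h$ of $I$ into finitely many open intervals of length at most $h$. The cubic Hermite space $V_h$ consists of the functions in $V$ that are polynomials of degree at most three on each $T\in\cT_h$. As in \cite{BSW1}, the discrete optimal state $\bar y_h$ is the minimizer of $F$ over
\[
 K_h=\{y\in V_h:\,y'\leq\psi\text{ at all grid points, including }\pm1\},
\]
and the discrete optimal control is $\bar u_h=-\bar y_h''-f$.

Let $\Pi_h\bar y\in V_h$ be the function whose values and first derivatives agree with those of $\bar y$ at the grid points. It belongs to the closed convex set $K_h$, and so $\bar y_h$ exists and is unique.

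\subsection{An Intermediate Error Estimate}
We apply Section~\ref{subsec:Chord} with $\cT=\cT_h$, so that $Z$ is the set of grid points, and we write $N_h$ for $N$. Let
\[
 e=\bar y-\bar y_h,\qquad\eta=\bar y-\Pi_h\bar y,\qquad D_h=\|N_hg\|+\|N_h\psi'\|.
\]
By Corollary~\ref{cor:Oscillation} and the relation $\bar y''=\psi'-\bar w'$,
\begin{equation}\label{eq:ThreeBounds}
 \|r\|\leq D_h,\qquad\|N_h\bar w'\|\leq D_h,\qquad\|N_h\bar y''\|\leq D_h.
\end{equation}

Since $\eta$ and $\eta'$ vanish at the grid points, integration by parts shows that $\eta''$ is orthogonal to every function, continuous or not, that is affine on each $T\in\cT_h$. One such function is $\eta''-N_h\bar y''$. Hence $\|\eta''\|^2=(\eta'',N_h\bar y'')$, and so $\|\eta''\|\leq D_h$. In view of \eqref{eq:Poincare}, \eqref{eq:Representation} and \eqref{eq:ThreeBounds}, we then have
\begin{equation}\label{eq:Approximation}
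 \|\eta\|_a^2\leq(16+\beta)D_h^2\qquad\text{and}\qquad|L(\eta')|=|(r,\eta'')|\leq D_h^2.
\end{equation}

The slack of $\bar y_h$ is $\bar w+e'$, and it is nonnegative at the grid points. Lemma~\ref{lem:Chord} with $y=\bar y_h$ and \eqref{eq:ThreeBounds} give
\begin{equation}\label{eq:Consistency}
 L(e')\leq(r,N_h\bar w'+N_he'')\leq D_h^2+D_h\|e''\|.
\end{equation}

Finally, by \eqref{eq:Expansion}, the inequality $F(\bar y_h)\leq F(\Pi_h\bar y)$ reads
\[
 \|e\|_a^2\leq\|\eta\|_a^2+2\beta\big[L(e')-L(\eta')\big].
\]
Inserting \eqref{eq:Approximation} and \eqref{eq:Consistency} and dividing by $\beta$, we find
\[
 \|e''\|^2\leq(5+16/\beta)D_h^2+2D_h\|e''\|,
\]
and completing the square yields
\begin{equation}\label{eq:Intermediate}
 |\bar y-\bar y_h|_{H^2(I)}\leq\big(1+\sqrt{6+16/\beta}\,\big)\big(\|N_hg\|+\|N_h\psi'\|\big).
\end{equation}
This estimate does not require \eqref{eq:Data}.

\subsection{Rates of Convergence}
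Summing \eqref{eq:LocalPoincare} over $T\in\cT_h$ gives $\|N_hv\|\leq h^s|v|_{H^s(I)}$ for all $v\in H^s(I)$. Under \eqref{eq:Data}, this applies to $g$ and $\psi'$, neither of which depends on the mesh. Since $\bar u-\bar u_h=-e''$, the estimates \eqref{eq:Poincare} and \eqref{eq:Intermediate} complete the proof of the main result.

\begin{theorem}\label{thm:Errors}
Let $0<s\leq1$, $f\in H^s(I)$ and $\psi\in H^{1+s}(I)$. In both cases of \eqref{eq:BC}, and for every partition $\cT_h$,
\[
 \|\bar y-\bar y_h\|_{H^2(I)}+\|\bar u-\bar u_h\|_{L_2(I)}\leq Ch^s.
\]
\end{theorem}

\begin{remark}\rm
With $s=\frac12-\epsilon$ in the Dirichlet case, Theorems~\ref{thm:Regularity} and~\ref{thm:Errors} give Theorems~2.4 and~3.1 of \cite{BSW1}. With $s=1$ in the mixed case they give Theorems~2.8 and~3.3 of \cite{BSW1}, and with $s=1$ in the Dirichlet case they give Corollary~2.2 and Theorem~3.1 of \cite{BSW2}. The quasi-uniformity of the mesh assumed in \cite{BSW1} is not needed.
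\end{remark}

\begin{remark}\rm
For a function $v$ of bounded variation we have
\[
 \|N_hv\|^2\leq\sum_{T\in\cT_h}|T|\,(\mathrm{Var}_T\,v)^2\leq h\,(\mathrm{Var}_I\,v)^2.
\]
If $f$ and $\psi'$ have bounded variation, then so does $g$, and \eqref{eq:Intermediate} gives an $O(h^{\frac12})$ error without the loss of $\epsilon$. This covers Example~2.6 of \cite{BSW1}, where $\psi=1$ and $f$ is piecewise polynomial with one jump. It is the rate reported in Section~4 of that paper for meshes on which the jump is not at a grid point.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusion}
The error analysis consists of two applications of Lemma~\ref{lem:Chord}, one to $\bar y$ and one to $\bar y_h$. Once the constant in \eqref{eq:Normalization} has been chosen, it is the same for both boundary conditions, and the smoothness of the data enters only through the approximation of $g$ and $\psi'$ by piecewise constants.

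The argument is one dimensional. It uses the fact that every modified slack can be integrated to a function of one variable, whereas a modified gradient field need not be a gradient. It also uses the fact that the slope of a chord is the mean of the derivative. We have not treated two-sided constraints, nor the faster convergence in lower order norms observed numerically in \cite{BSW1,BSW2}.

\end{document}
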